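\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\one}{\mathbf 1}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}
\title[Change point testing with a misspecified season]{Change point testing for a periodic mean reversion process with a misspecified seasonal component}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The likelihood ratio test of Dehling, Franke, Kott and Kulperger for a change in the drift of
\[
 dX_t=(L(t)-\alpha X_t)\,dt+\sigma\,dB_t
\]
presupposes that the periodic function $L$ lies in a known finite-dimensional space $V$. We ask how often the test raises a false alarm when $L$ is periodic but lies outside $V$. If $V$ is not invariant under time shifts, the limiting false alarm probability can be arbitrarily close to one. If $V$ is invariant, the limit of the statistic is inflated by at most the factor $256/243$, whatever $L$ and $\alpha$ are, and this constant is sharp. If $V$ is spanned by the constant and the first $m\ge1$ harmonics, the test with customary trimming needs no correction at all: it keeps every asymptotic level between $10^{-6}$ and $0.1$. It keeps all levels if and only if $\alpha$ is at most $\sqrt3$ times the lowest omitted frequency.
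\end{abstract}
\maketitle

\section{Introduction}
A change point test may reject because the parameters have changed, or because the model never described the data in the first place. It is therefore useful to know which modelling errors a given test tolerates. For the general theory of such tests we refer to Cs\"org\H o and Horv\'ath \cite{CH} and Andrews \cite{An}.

We study this question for the generalized Ornstein--Uhlenbeck process
\begin{equation}\label{eq:ou}
 dX_t=(L(t)-\alpha X_t)\,dt+\sigma\,dB_t,\qquad 0\le t\le T.
\end{equation}
Here $\alpha>0$, the volatility $\sigma>0$ is known, $X_0$ is independent of the Brownian motion $B$, and the deterministic function $L$ has period $\nu$. Dehling, Franke and Kott \cite{DFK} estimated the drift under the assumption
\begin{equation}\label{eq:span}
 L\in V=\operatorname{span}(\varphi_1,\dots,\varphi_p),
\end{equation}
where the $\varphi_i$ are known periodic functions. Dehling, Franke, Kott and Kulperger \cite{DFKK} computed the log-likelihood ratio statistic $\Lambda_T(s)$ for a change of the $d=p+1$ drift parameters at time $sT$. They showed that, if there is no change and $0<s_1<s_2<1$,
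\begin{equation}\label{eq:old}
 \sup_{s_1\le s\le s_2}\Lambda_T(s)\xrightarrow{\mathcal D}
 \sup_{s_1\le s\le s_2}\frac{|W(s)-sW(1)|^2}{s(1-s)},
\end{equation}
where $W$ is a standard Brownian motion in $\R^d$. Later work treats the estimation of the change point (Chen, Mamon and Nkurunziza \cite{CMN}), inference under restrictions (Nkurunziza and Zhang \cite{NZ}) and sequential detection (Lyu, Nasri and R\'emillard \cite{LNR}). These papers also work under (\ref{eq:span}).

In applications the period is usually known, but the seasonal shape is not. One fits a few harmonics, monthly indicators or a periodic spline, and (\ref{eq:span}) is then false. Is the test still a test for a change, or does the neglected part of the season set it off? To our knowledge this has not been investigated.

The form of the limit distribution is no surprise. Under a wrong model, likelihood ratio statistics converge to weighted sums of squares; see Foutz and Srivastava \cite{FS} and Kent \cite{Ke}. Estimation in misspecified diffusion models was studied by McKeague \cite{Mc}, and change point tests designed to allow for misspecification by Kirch and Tadjuidje Kamgaing \cite{KT}. Theorem~1 below is a result of this familiar kind. In general the weights can be arbitrarily large, and the usual remedy is to estimate a long-run variance and to modify the statistic.

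Our main point is that in the model (\ref{eq:ou}) the weights obey a dichotomy. As $L$ and $\alpha$ vary, the supremum of the largest weight is $256/243\approx1.053$ if $V$ is invariant under time shifts, and it is infinite for every other $V$ (Theorem~2). For the usual trigonometric basis, the one weight that can exceed $1$ is more than compensated by the others. The unmodified test is then asymptotically valid at the levels used in practice for the nonparametric hypothesis that $L$ is \emph{some} function of period $\nu$ (Theorem~3). The compensation can fail at extremely small levels, and for the extreme value calibration proposed in \cite{DFKK}. Theorem~4 gives the exact condition on $\alpha$ under which this happens.

Section~2 contains a martingale representation of the test statistic and the statements of the four theorems. They are proved in Sections~3 to~6. Most of the work is in Section~5, which rests on a comparison inequality for maxima of weighted chi-square processes.

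\section{Generalized likelihood ratio test under misspecification}

Let $\cH$ be the space of real, $\nu$-periodic, locally square integrable functions, with $\langle f_1,f_2\rangle=\nu^{-1}\int_0^\nu f_1f_2\,dt$ and norm $\|\cdot\|$. Let $\varphi_1,\dots,\varphi_p$, $p\ge1$, be orthonormal in $\cH$, and let $P$ be the orthogonal projection onto their span $V$. Throughout, $X$ solves (\ref{eq:ou}) with an arbitrary $L\in\cH$, so there is no change point. All limits are taken for fixed $L,\alpha,\sigma$, as $T\to\infty$ through multiples of $\nu$.

Put $\xi_t=(\varphi_1(t),\dots,\varphi_p(t),-X_t)^\top$, and for an interval $I$ let
\[
 \tilde F_I=\frac1{\sigma^2}\Big(\int_I\xi_t\,dX_t\Big)^{\!\top}
 \Big(\int_I\xi_t\xi_t^\top dt\Big)^{-1}\Big(\int_I\xi_t\,dX_t\Big).
\]
The statistic computed in \cite[Section~2]{DFKK} is
\begin{equation}\label{eq:stat}
 \Lambda_T(s)=\tilde F_{[0,sT]}+\tilde F_{[sT,T]}-\tilde F_{[0,T]}.
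\end{equation}
Lemma~\ref{le:lln} will show that the inverses we need exist with probability tending to one. Dividing $X$ and $L$ by $\sigma$ does not alter (\ref{eq:stat}), so from now on $\sigma=1$.

Let $h$ be the periodic solution of $h'+\alpha h=L$. Then $Z=X-h$ satisfies $dZ_t=-\alpha Z_t\,dt+dB_t$. Define
\begin{equation}\label{eq:defs}
 g=h-Ph,\quad v=\|g\|^2+\frac1{2\alpha},\quad
 \beta=\frac{\frac12-\langle g,h'\rangle}{v},\quad r=h'-Ph'+\beta g.
\end{equation}
Thus $g$ is the part of the seasonal mean that the basis cannot represent, and $\beta$ is the speed of mean reversion in the best fitting model.

\begin{lemma}\label{le:rep}
Let $\zeta_t=(\varphi_1(t),\dots,\varphi_p(t),g(t)+Z_t)^\top$ and
\[
 Q_I=\int_I\zeta_t\zeta_t^\top dt,\qquad
 S_I=\int_I\zeta_t\big\{(r(t)+(\beta-\alpha)Z_t)\,dt+dB_t\big\}.
\]
Then (\ref{eq:stat}) remains true when $\tilde F_I$ is replaced by $F_I=S_I^\top Q_I^{-1}S_I$.
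\end{lemma}

\begin{proof}
Since $g+Z=X-Ph$, the vector $\zeta_t$ is the image of $\xi_t$ under a fixed invertible matrix. Hence $\tilde F_I$ may be computed with $\zeta$ in place of $\xi$. Choose $\theta\in\R^d$ with $\theta^\top\zeta=Ph'-\beta(g+Z)$. Then $\int_I\zeta\,dX=S_I+Q_I\theta$, so that
\[
 \tilde F_I=F_I+2\theta^\top S_I+\theta^\top Q_I\theta .
\]
The last two terms are additive in $I$ and cancel in (\ref{eq:stat}).
\end{proof}

When $L\notin V$, the score $S$ is no longer a martingale. We correct it with the operator
\[
 Kf(t)=\int_0^\infty e^{-\alpha u}f(t+u)\,du,\qquad f\in\cH .
\]
It multiplies $e^{i\omega t}$ by $(\alpha-i\omega)^{-1}$, so it is bounded and injective on $\cH$. The function $Kf$ is bounded and absolutely continuous, with $(Kf)'=\alpha Kf-f$. If $f$ is absolutely continuous and $f'\in\cH$, then also $Kf'=\alpha Kf-f$. We put
\begin{equation}\label{eq:psi}
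 \psi_i=\varphi_i+(\beta-\alpha)K\varphi_i\quad(i\le p),\qquad
 \psi_d=g+K\big(r+(\beta-\alpha)g\big),
\end{equation}
and write $\psi=(\psi_1,\dots,\psi_d)^\top$ and $e_d=(0,\dots,0,1)^\top$.

\begin{proposition}\label{pr:mart}
Let $M_I=\int_I\big(\psi(t)+\frac\beta\alpha Z_te_d\big)\,dB_t$. There is a constant $C$ such that for all $I=[a,b]$
\[
 |S_I-M_I|\le C(1+Z_a^2+Z_b^2).
\]
\end{proposition}

\begin{proof}
It\^o's formula, applied to $Z_tKf(t)$ and to $Z_t^2$, gives
\begin{align*}
 \int_a^b fZ\,dt&=\int_a^bKf\,dB-\big[Z\,Kf\big]_a^b,\\
 \int_a^b\Big(Z^2-\frac1{2\alpha}\Big)dt&=\frac1\alpha\int_a^bZ\,dB-\frac1{2\alpha}\big[Z^2\big]_a^b .
\end{align*}
For $i\le p$, the $dt$-integrand in the $i$th coordinate of $S_I$ is $\varphi_ir+(\beta-\alpha)\varphi_iZ$. In the last coordinate it is
\[
 \Big(gr+\frac{\beta-\alpha}{2\alpha}\Big)+\big(r+(\beta-\alpha)g\big)Z+(\beta-\alpha)\Big(Z^2-\frac1{2\alpha}\Big).
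\]
In both cases the first summand is periodic with mean zero, because $r\perp V$ and
\[
 \langle g,r\rangle+\frac{\beta-\alpha}{2\alpha}=\langle g,h'\rangle+\beta v-\frac12=0 .
\]
Its integral over $I$ is therefore bounded. The two identities above, applied to the other summands, give the claim.
\end{proof}

Let
\begin{equation}\label{eq:matrices}
 \Sigma=\operatorname{diag}(1,\dots,1,v),\qquad
 \Gamma=\big(\langle\psi_i,\psi_j\rangle\big)_{i,j\le d}+\frac{\beta^2}{2\alpha^3}\,e_de_d^\top .
\end{equation}
We call the eigenvalues $\lambda=(\lambda_1,\dots,\lambda_d)$ of $\Sigma^{-1/2}\Gamma\Sigma^{-1/2}$ the \emph{weights}, and denote the largest by $\lambda_{\max}$. For fixed $0<s_1<s_2<1$ put
\[
 \Pi_\lambda(c)=\P\Big(\sup_{s_1\le s\le s_2}\sum_{i=1}^d\lambda_i\frac{(W_i(s)-sW_i(1))^2}{s(1-s)}>c\Big).
\]
We write $\Pi$ when $\lambda=\one=(1,\dots,1)$. By (\ref{eq:old}), the test of nominal level $\gamma$ uses the critical value $c_\gamma$ given by $\Pi(c_\gamma)=\gamma$.

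\begin{theorem}\label{th:1}
For every $V$, every $L\in\cH$ and all $\alpha,c>0$,
\[
 \P\Big(\sup_{s_1\le s\le s_2}\Lambda_T(s)>c\Big)\longrightarrow\Pi_\lambda(c).
\]
\end{theorem}

We call $V$ a \emph{Fourier space} if it is spanned by the functions $\cos\omega t$ and $\sin\omega t$, $\omega\in\Omega$, for a finite set $\Omega\subset\frac{2\pi}\nu\mathbb N_0$. These are exactly the finite-dimensional subspaces of $\cH$ that are invariant under all time shifts. For such a space let $\omega_*$ be the smallest element of $\frac{2\pi}\nu\mathbb N_0\setminus\Omega$, and put
\[
 \rho=\frac1{1+2\alpha\|g\|^2},\qquad q=\frac{\alpha^2\|Kg\|^2}{\|g\|^2},\qquad
 q_*=\frac{\alpha^2}{\alpha^2+\omega_*^2},
\]
with $q=0$ if $g=0$. The number $1-\rho$ is the share of the neglected season in the mean square of $X-Ph$.

\begin{theorem}\label{th:2}
{\rm(a)} Let $V$ be a Fourier space. Then $0\le q\le q_*$, and the weights are
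\[
 \lambda_*=\rho^3+4q\rho^2(1-\rho)\qquad\text{and}\qquad
 \lambda(\omega)=\frac{\omega^2+\rho^2\alpha^2}{\omega^2+\alpha^2}\le1,\quad\omega\in\Omega,
\]
where $\lambda(\omega)$ is counted twice if $\omega>0$. For fixed $\alpha$,
\begin{equation}\label{eq:worst}
 \sup_{L\in\cH}\lambda_{\max}=
 \begin{cases}1,&\alpha\le\sqrt3\,\omega_*,\\[1mm]
 \dfrac{256\,q_*^3}{27(4q_*-1)^2},&\alpha>\sqrt3\,\omega_* .\end{cases}
\end{equation}
The supremum of $\lambda_{\max}$ over $L$ and $\alpha$ equals $256/243$.

{\rm(b)} If $V$ is not a Fourier space, then for every fixed $\alpha$ the weight $\lambda_{\max}$ is unbounded as $L$ ranges over the trigonometric polynomials. In particular, $\sup_L\Pi_\lambda(c)=1$ for every $c>0$.
\end{theorem}

For a Fourier space, the critical value $\frac{256}{243}c_\gamma$ therefore protects against every periodic misspecification, at every level. For any other space no critical value does.

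\begin{remark}
Part (b) covers seasonal indicators, periodic splines, and cosines without the matching sines. For example, let $V=\operatorname{span}(1,\cos\omega t)$, a basis that appears in the simulations of \cite{CMN}, and let $h(t)=a\cos\omega t$. Then $g=0$, $\beta=\alpha$ and $\psi_d=Kh'$. The speed of mean reversion is fitted correctly, and yet
\[
 \lambda_{\max}\ge\frac{\Gamma_{dd}}v=1+\frac{\alpha a^2\omega^2}{\alpha^2+\omega^2}.
\]
\end{remark}

For the most common basis even the factor $256/243$ can be dropped.

\begin{theorem}\label{th:3}
Let $V$ be spanned by $1$ and by $\cos(2\pi jt/\nu)$, $\sin(2\pi jt/\nu)$, $1\le j\le m$, where $m\ge1$. Let $0.05\le s_1<s_2\le0.95$ and $10^{-6}\le\gamma\le0.1$. Then for every $L\in\cH$ and every $\alpha>0$
\[
 \lim_{T\to\infty}\P\Big(\sup_{s_1\le s\le s_2}\Lambda_T(s)>c_\gamma\Big)\le\gamma .
\]
\end{theorem}

Validity under a wrong model that is confined to a range of levels is known for Student's test with unequal variances; see Bakirov and Sz\'ekely \cite{BS}. For tail comparisons of a single Gaussian quadratic form see \cite{SB}. Here we have to compare the maxima of two processes. The numerical bounds in Theorem~3 are not optimized, and we leave open the case $m=0$, in which no season is fitted. The next theorem shows that some lower bound on $\gamma$ is necessary.

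The second test of \cite{DFKK} lets $s$ approach $0$ and $1$, and uses Gumbel critical values $c_T$, which satisfy $c_T\sim2\ln\ln T$. We consider it in the form
\[
 \Lambda_T^*=\sup\{\Lambda_T(s):\ \ln T\le sT\le T-\ln T\}.
\]
Some trimming is needed in continuous time. Indeed, if $1\in V$, then $\tilde F_{[0,t]}\ge(X_t-X_0)^2/t$, which is unbounded as $t\downarrow0$ by the law of the iterated logarithm.

\begin{theorem}\label{th:4}
For every $V$, $L$ and $\alpha$ we have $\Lambda_T^*/(2\ln\ln T)\to\lambda_{\max}$ in probability. If $V$ is a Fourier space and $c_T\sim2\ln\ln T$, the following holds.

{\rm(a)} Let $\alpha\le\sqrt3\,\omega_*$ and $L\notin V$. Then $\Pi_\lambda(c_\gamma)\le\gamma$ for all $\gamma\in(0,1)$, and $\P(\Lambda_T^*>c_T)\to0$.

{\rm(b)} Let $\alpha>\sqrt3\,\omega_*$ and $L(t)=L_0(t)+a\cos\omega_*t$, where $L_0\in V$ and $a\ne0$ is sufficiently small. Then $\Pi_\lambda(c_\gamma)/\gamma\to\infty$ as $\gamma\to0$, and $\P(\Lambda_T^*>c_T)\to1$.
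\end{theorem}

For an annual cycle fitted by a constant and one harmonic, the condition in (a) says that the half-life $\ln2/\alpha$ is at least about twelve days.

\section{Proof of Theorem 1}

We begin with a law of large numbers, in a form that will also serve in Section~6. Let $\cI_T$ be the family of intervals $[0,t]$ and $[T-t,T]$ with $\ln T\le t\le T$. We write $|I|$ for the length of $I$ and $\langle M\rangle_I$ for the quadratic covariation matrix of $M$ over $I$.

\begin{lemma}\label{le:lln}
Uniformly in $I\in\cI_T$, we have in probability
\[
 \frac{Q_I}{|I|}\to\Sigma,\qquad\frac{\langle M\rangle_I}{|I|}\to\Gamma,\qquad\frac{S_I-M_I}{\sqrt{|I|}}\to0 .
\]
\end{lemma}

\begin{proof}
As in \cite{DFK}, extend $B$ to the real line and let $\tilde Z_t=\int_{-\infty}^te^{-\alpha(t-u)}dB_u$. The paths $(\tilde Z_{k\nu+u})_{0\le u\le\nu}$, $k\in\mathbb Z$, form a stationary ergodic sequence, and their maxima have all moments. Hence $\tilde Z_t^2=o(|t|^{1/2})$ almost surely as $|t|\to\infty$.

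Let $f$ be $\nu$-periodic and locally integrable, with mean $\bar f$, and let $j\in\{0,1,2\}$. By the ergodic theorem, the averages of $f\tilde Z^j$ over $[0,t]$ and over $[-t,0]$ converge almost surely to $\bar f\,\E\tilde Z_0^j$. A shift by $T\in\nu\mathbb N$ preserves $f$ and the law of $\tilde Z$. The averages over $I$ therefore converge in probability, uniformly in $I\in\cI_T$. In the same way $(\tilde Z_a^2+\tilde Z_b^2)/\sqrt{b-a}\to0$ uniformly in $[a,b]\in\cI_T$.

Since $Z_t-\tilde Z_t=e^{-\alpha t}(Z_0-\tilde Z_0)$, the integrals $\int_0^\infty|f|\,|Z^j-\tilde Z^j|\,dt$ are almost surely finite, and both statements carry over to $Z$. The lemma now follows from $\E\tilde Z_0=0$, $\E\tilde Z_0^2=1/(2\alpha)$, $g\perp V$ and Proposition~\ref{pr:mart}.
\end{proof}

\begin{proof}[Proof of Theorem 1]
By Lemma~\ref{le:lln} and the martingale functional central limit theorem \cite[Theorem~7.1.4]{EK}, $(T^{-1/2}M_{[0,sT]})_{0\le s\le1}$ converges in distribution to $\Gamma^{1/2}W$. Put $n(x)=x^\top\Gamma^{1/2}\Sigma^{-1}\Gamma^{1/2}x$. Lemmas~\ref{le:rep} and~\ref{le:lln} show that $\Lambda_T$ converges in distribution in $C[s_1,s_2]$ to
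\[
 \frac{n(W(s))}s+\frac{n(W(1)-W(s))}{1-s}-n(W(1))=\frac{n(W(s)-sW(1))}{s(1-s)} .
\]
The quadratic form $n$ has the eigenvalues $\lambda_i$, and the law of $W$ is invariant under rotations. The square root of the supremum of the limit process is a continuous seminorm of $W$. Its distribution function is positive and log-concave on $(0,\infty)$, hence continuous there. This gives convergence for every $c>0$.
\end{proof}

\section{Proof of Theorem 2}

\begin{proof}[Proof of part {\rm(a)}]
The weights do not depend on the choice of the orthonormal basis, so we take normalized sines and cosines. The projection $P$ commutes with differentiation and with $K$. Hence $g=0$ if and only if $L\in V$, and
\[
 \langle g,h'\rangle=\langle g,g'\rangle=0,\qquad\beta=\frac1{2v}=\alpha\rho,\qquad r=g'+\beta g .
\]
Since $Kg'=\alpha Kg-g$, formula (\ref{eq:psi}) reduces to $\psi_d=2\beta Kg$, which is orthogonal to $V$.

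The map $f\mapsto f+(\beta-\alpha)Kf$ multiplies $e^{i\omega t}$ by $(\beta-i\omega)/(\alpha-i\omega)$. On the span of $\cos\omega t$ and $\sin\omega t$ it is thus an isometry multiplied by $\sqrt{\lambda(\omega)}$. Consequently $\Gamma$ is diagonal, and its first $p$ entries are the $\lambda(\omega)$. The remaining weight is
\[
 \frac{\Gamma_{dd}}v=2\alpha\rho\cdot\rho^2\Big(4q\|g\|^2+\frac1{2\alpha}\Big)=\rho^3+4q\rho^2(1-\rho).
\]

By Parseval's identity, $q$ is a weighted mean of $\alpha^2/(\alpha^2+\omega^2)$ over the frequencies outside $\Omega$. Thus $q\le q_*$. The choice $h(t)=a\cos\omega_*t$ gives $q=q_*$ and any prescribed $\rho\in(0,1)$. As $\lambda_*$ increases with $q$, it remains to maximize $4q_*\rho^2-(4q_*-1)\rho^3$ over $0<\rho\le1$.

If $q_*\le3/4$, that is, if $\alpha\le\sqrt3\,\omega_*$, this polynomial increases strictly to the value $1$ at $\rho=1$. If $q_*>3/4$, its maximum is attained at $\rho=8q_*/(12q_*-3)<1$ and has the value in (\ref{eq:worst}). This value increases with $q_*$ and equals $256/243$ at $q_*=1$. Finally, $q_*\to1$ as $\alpha\to\infty$.
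\end{proof}

\begin{proof}[Proof of part {\rm(b)}]
Fix $\alpha$ and suppose that $\lambda_{\max}\le C^2$ for all trigonometric polynomials $L$. We show that $V$ is a Fourier space. Every trigonometric polynomial $h$ occurs, with $L=h'+\alpha h$. The diagonal entries of $\Sigma^{-1/2}\Gamma\Sigma^{-1/2}$ are at most $C^2$, so
\[
 \|\psi_1\|\le C,\qquad\|\psi_d\|\le C\sqrt v .
\]
The first inequality gives $|\beta-\alpha|\le(C+1)/\|K\varphi_1\|$. Thus $\beta$ is bounded uniformly in $h$.

Let $f\in V$, and let $h_n$ be trigonometric polynomials converging to $f$ in $\cH$. The corresponding quantities in (\ref{eq:defs}) satisfy $g_n\to0$ and $v_n\to1/(2\alpha)$. Because $\beta_n$ is bounded, we have in $\cH$
\[
 \psi_{d,n}=Kh_n'-KPh_n'+o(1)=-f+K(\alpha f-Ph_n')+o(1).
\]
Here $K(\alpha f-Ph_n')\in KV$. Hence the distance from $f$ to the finite-dimensional space $KV$ is at most $C/\sqrt{2\alpha}$. The same holds for every multiple of $f$, so the distance is zero.

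Every $f\in V$ is therefore of the form $Kf_1$ with $f_1\in V$. It is absolutely continuous, and $f'=\alpha f-f_1\in V$. So differentiation maps $V$ into itself, and it is skew-symmetric on $V$. The complexification of $V$ is then spanned by periodic eigenfunctions $e^{i\omega t}$, and it is closed under conjugation. This means that $V$ is a Fourier space.

The last assertion follows from $\Pi_\lambda(c)\ge\P(\lambda_{\max}\chi_1^2>c)$.
\end{proof}

\section{Proof of Theorem 3}

Let $U$ be the stationary Ornstein--Uhlenbeck process in $\R^d$ with generator $\cG=\frac12(\Delta-x\cdot\nabla)$. It is reversible with respect to the standard normal density $\phi_d$. The time change $t=\ln(s/(1-s))$ shows that
\[
 \Pi_\lambda(c)=\P\Big(\max_{0\le t\le\ell}N_\lambda(U_t)>c\Big),\qquad
 N_\lambda(x)=\sum_{i=1}^d\lambda_ix_i^2,\quad\ell=\ln\frac{s_2(1-s_1)}{s_1(1-s_2)} .
\]
We will use two known inequalities for Gaussian measures. The first reduces the problem to a single vector of weights.

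\begin{proposition}[Cordero-Erausquin, Fradelizi and Maurey \cite{CFM}]\label{pr:B}
Let $Y$ be standard normal in $\R^n$, and let $A\subset\R^n$ be convex with $A=-A$. Then $(t_1,\dots,t_n)\mapsto\P((e^{t_1}Y_1,\dots,e^{t_n}Y_n)\in A)$ is log-concave.
\end{proposition}

On a finite set of times, the $d$ coordinates of $U$ are linear images of $d$ independent standard normal vectors. Applying Proposition~\ref{pr:B} and refining the set of times, we find that
\begin{equation}\label{eq:logconc}
 1-\Pi_\lambda(c)\ \text{ is a log-concave function of }\ (\ln\lambda_1,\dots,\ln\lambda_d).
\end{equation}

\begin{proposition}[Borell \cite{Bo}, Sudakov and Tsirelson \cite{ST}]\label{pr:iso}
Let $Y$ be the supremum of a countable centered Gaussian family with variances at most $1$, and let $\Phi$ be the standard normal distribution function. If $\P(Y\le y)=\Phi(z)$, then $\P(Y\le y+a)\ge\Phi(z+a)$ for all $a>0$.
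\end{proposition}

The next result is the main step. It bounds the effect of the weights on the maximum by their effect on two static quantities,
\[
 G_\lambda(b)=\P(N_\lambda(U_0)>b),\qquad
 J_\lambda(b)=\frac12\int_{\{N_\lambda=b\}}|\nabla N_\lambda|\,\phi_d\,do,
\]
where $do$ is the surface measure. The first half of the proof is a comparison of volatilities in the spirit of Hajek \cite{Ha}. It shows that the weighted process has the smaller probability of staying below $b$. Reversibility then turns this into an \emph{upper} bound on the rate at which it reaches $b$ for the first time.

\begin{proposition}\label{pr:comp}
If $\lambda_i\ge1$ for all $i$ and $b>d$, then for every $\ell>0$
\[
 \Pi_\lambda(b)\le\max\Big\{\frac{G_\lambda(b)}{G_\one(b)},\frac{J_\lambda(b)}{J_\one(b)}\Big\}\,\Pi(b).
\]
\end{proposition}

\begin{proof}
Let $u(t,y)$ be the probability that $|U|^2<b$ on $[0,t]$, given $|U_0|^2=y$. By parabolic regularity, and because a smooth radial function is a smooth function of $|x|^2$, the function $u$ is smooth on $[0,\infty)\times[0,b]$ except at $(0,b)$. It satisfies
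\[
 u_t=2yu_{yy}+(d-y)u_y,\qquad u(t,b)=0,\qquad u(0,y)=1\quad(y<b).
\]
Clearly $u_t\le0$. Also $u_y\le0$, since the diffusion $|U|^2$ passes through all intermediate values on its way to $b$.

We claim that $w=u_{yy}\le0$. For $y\ge d$ this follows from $2yw=u_t+(y-d)u_y$. On a rectangle $[0,t_0]\times[0,d]$ we have
\[
 w_t=2yw_{yy}+(d+4-y)w_y-2w,\qquad w(0,y)=0,\qquad w(t,d)\le0 .
\]
At a positive maximum of $w$, the left side of the equation would be nonnegative and the right side negative. This includes a maximum at $y=0$, where $w_y\le0$. The claim follows.

Write $N=N_\lambda$ and $E=\{N<b\}$, and let $\tau$ be the exit time of $U$ from $E$. For $f_t(x)=u(t,N(x))$ we obtain
\[
 \cG f_t=2\sum_i\lambda_i^2x_i^2\;u_{yy}+\Big(\sum_i\lambda_i-N\Big)u_y
 \le2Nu_{yy}+(d-N)u_y=\partial_tf_t .
\]
Hence $f_{t-s}(U_s)$, $0\le s<t$, stopped at $\tau$, is a nonnegative supermartingale. Letting $s\uparrow t$ gives
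\begin{equation}\label{eq:barrier}
 \P_x(\tau>t)\le f_t(x),\qquad x\in E,
\end{equation}
with equality if $\lambda=\one$.

Let $(\mathcal P_t)$ be the semigroup of $U$ killed at $\tau$. It is symmetric in $L^2(E,\phi_d\,dx)$. By the spectral theorem, $\Psi_\lambda(t)=\P(\tau>t)=\int_E(\mathcal P_t1)\,\phi_d\,dx$ is continuous on $[0,\infty)$ and continuously differentiable on $(0,\infty)$. Symmetry and (\ref{eq:barrier}) yield, for $t,\varepsilon>0$,
\begin{align*}
 \Psi_\lambda(t)-\Psi_\lambda(t+\varepsilon)
 &=\int_E(\mathcal P_t1)(1-\mathcal P_\varepsilon1)\,\phi_d\,dx\\
 &\le\int_Ef_t\,(1-\mathcal P_\varepsilon1)\,\phi_d\,dx
 =\int_E(f_t-\mathcal P_\varepsilon f_t)\,\phi_d\,dx .
\end{align*}
The function $f_t$ is smooth on $\bar E$ and vanishes on $\partial E$. By Dynkin's formula, $(f_t-\mathcal P_\varepsilon f_t)/\varepsilon$ converges boundedly to $-\cG f_t$ on $E$. Since $\phi_d\,\cG f_t=\frac12\operatorname{div}(\phi_d\nabla f_t)$, the divergence theorem gives
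\[
 -\Psi_\lambda'(t)\le|u_y(t,b)|\,J_\lambda(b),
\]
again with equality if $\lambda=\one$. We integrate over $[0,\ell]$, and recall from Section~3 that the maximum has no atom at $b$. The result is
\[
 \Pi_\lambda(b)-G_\lambda(b)\le\frac{J_\lambda(b)}{J_\one(b)}\big(\Pi(b)-G_\one(b)\big),
\]
which implies the proposition.
\end{proof}

From now on $\kappa=256/243$. Let $\vartheta$ be the first coordinate of a uniformly distributed unit vector in $\R^d$, and put
\begin{equation}\label{eq:series}
 H_d(y)=\E e^{y\vartheta^2}=\sum_{j\ge0}\frac{(2j-1)!!}{j!}\prod_{i=0}^{j-1}\frac y{d+2i}.
\end{equation}

\begin{lemma}\label{le:static}
Let $d\ge4$, $\lambda=(\kappa^3,1,\dots,1)$ and $b=\kappa^2c\ge8$. Then both ratios in Proposition~\ref{pr:comp} are at most $e^{A(c)}$, where
\[
 A(c)=\ln H_d(0.08032\,c+0.07818\,d-0.1157)-0.078 .
\]
\end{lemma}

\begin{proof}
Put $\delta=1-\kappa^{-3}$. The vector $Y=\operatorname{diag}(\lambda)^{1/2}U_0$ has the density $\kappa^{-3/2}e^{\delta y_1^2/2}\phi_d(y)$. Moreover $N_\lambda(U_0)=|Y|^2$ and $|\nabla N_\lambda(U_0)|^2=4|Y|^2+4(\kappa^3-1)Y_1^2$. By the coarea formula,
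\[
 J_\lambda(b)=\frac12\,\frac{\partial}{\partial b}\,\E\big[|\nabla N_\lambda(U_0)|^2;\ N_\lambda(U_0)\le b\big].
\]
Polar coordinates for $Y$ now give
\begin{align*}
 \frac{J_\lambda(b)}{J_\one(b)}&=\kappa^{-3/2}\,\E\Big[\big(1+(\kappa^3-1)\vartheta^2\big)e^{\delta b\vartheta^2/2}\Big],\\
 \frac{G_\lambda(b)}{G_\one(b)}&=\kappa^{-3/2}\,\E\Big[(1-\delta\vartheta^2)^{-d/2}\,\frac{G_\one(b-\delta b\vartheta^2)}{G_\one(b)}\Big].
\end{align*}
The ratio of the densities of $\chi_d^2$ and $\chi_4^2$ is nondecreasing. So the hazard rate of $\chi_d^2$ at $s$ is at most that of $\chi_4^2$, which is $s/(2s+4)$. On $[0,b]$ it is therefore at most $b/(2b+4)\le1/2-0.8/b$. By convexity, $-\ln(1-\delta\vartheta^2)\le3\vartheta^2\ln\kappa$. Hence the second ratio is at most $\kappa^{-3/2}H_d(y)$, with
\[
 y=\tfrac12\delta b+\tfrac32d\ln\kappa-0.8\,\delta .
\]
The first ratio obeys the same bound, because $\kappa^3-1<0.17<6\ln\kappa-0.8\,\delta$. It remains to insert $\delta\kappa^2/2=0.080319\ldots$, $\frac32\ln\kappa=0.07817\ldots$ and $0.8\,\delta=0.11579\ldots$
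\end{proof}

We also need an upper bound on the critical value. It comes from the mixture martingale of Robbins and Siegmund \cite{RS}, written in terms of $U$.

\begin{lemma}\label{le:crit}
For all $d$ and all $c>0$,
\begin{equation}\label{eq:tail}
 \Pi(c)\le\P(\chi_d^2>c)+\Big(1+\frac{d\ell}2\Big)\frac{(c/2)^{d/2}e^{-c/2}}{(d/2)!}.
\end{equation}
Let $d\ge4$ be even, $\ell\le\ln361$, $c'=2.5d+7$ and $c''=3d+32$. Then
\[
 \Pi(c)\le0.1\,e^{-0.3(c-c')}\quad\text{for }c\ge c',\qquad\text{and}\qquad\Pi(c'')<10^{-6}.
\]
\end{lemma}

\begin{proof}
The function $f(x)=e^{|x|^2/2}$ satisfies $\cG f=\frac d2f$, and $\E[f(U_t);|U_t|^2<c]=(c/2)^{d/2}/(d/2)!$ for all $t$. On the event $|U_0|^2<c$, apply Dynkin's formula up to time $\ell$ or the first time at which $|U|^2=c$, whichever comes first. This gives (\ref{eq:tail}).

Now put $n=d/2$ and $z=c/2$, with $c\ge c'$. The right side of (\ref{eq:tail}) equals
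\[
 e^{-z}\Big(\sum_{j=0}^n\frac{z^j}{j!}+\frac{\ell z^n}{(n-1)!}\Big)
 \le\Big(\frac1{n(1-n/z)}+\ell\Big)\frac{z^ne^{-z}}{(n-1)!}\le6.55\,\frac{z^ne^{-z}}{(n-1)!}.
\]
The last expression has the logarithmic derivative $d/(2c)-1/2\le-0.3$ in $c$. For $n=2$ it is less than $0.097$ at $c'=17$ and less than $9\cdot10^{-7}$ at $c''=44$.

When $n$ increases by one, $z$ increases by $a=2.5$ along $c'$ and by $a=3$ along $c''$. The expression is then multiplied by
\[
 e^{-a}\,\frac{z+a}n\Big(1+\frac az\Big)^n\le e^{-a}\Big(x+\frac a2\Big)e^{a/x},\qquad x=\frac zn .
\]
Here $x\in[2.5,4.25]$ in the first case and $x\in[3,11]$ in the second. The right side is convex in $x$, and it is less than $0.84$ at all four endpoints. So the bounds for $n=2$ hold for all $n\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem 3]
Here $d=2m+2\ge4$ and $\ell\le\ln361$. Write $c=c_\gamma$. By Theorem~1 we must show that $\Pi_\lambda(c)\le\gamma$. If $\lambda_*\le1$, all weights are at most $1$ and this is clear. Let $\lambda_*>1$.

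\emph{Step 1: reduction to one vector of weights.} Every $\omega\in\Omega$ is smaller than $\omega_*$. Hence $\alpha^2/(\alpha^2+\omega^2)\ge q$, and $\lambda(\omega)\le1-q(1-\rho^2)$. It follows that
\[
 \lambda(\omega)+2\lambda_*\le(1-q)(1+2\rho^3)+3q\rho^2(3-2\rho)\le3 .
\]
By the inequality of arithmetic and geometric means, $\lambda(\omega)\le\lambda_*^{-2}$. By Theorem~2, $\lambda_*=\kappa^x$ for some $x\in(0,1]$. The weights are thus bounded coordinatewise by $(\kappa^x,\kappa^{-2x},\dots,\kappa^{-2x})$. For $x=0$ this vector has rejection probability $\gamma$. In view of (\ref{eq:logconc}), it suffices to treat $x=1$, that is, to prove
\begin{equation}\label{eq:goal}
 \Pi_{(\kappa^3,1,\dots,1)}(\kappa^2c)\le\gamma .
\end{equation}

\emph{Step 2: the loss caused by the large weight.} We have $\P(\chi_d^2>c)\le\gamma\le0.1$. Hence $c$ is at least the $0.9$-quantile of $\chi_4^2$, which exceeds $7.7$, so that $\kappa^2c>8$. Also $c>d$, because a variable with a log-concave density exceeds its mean with probability at least $1/e$. Proposition~\ref{pr:comp} and Lemma~\ref{le:static} therefore bound the left side of (\ref{eq:goal}) by $e^{A(c)}\Pi(\kappa^2c)$. Lemma~\ref{le:crit} and $\gamma\ge10^{-6}$ give $c<c''$.

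\emph{Step 3: the gain from the higher threshold.} Let $z_\gamma=\Phi^{-1}(1-\gamma)$, and let $\eta=\Phi'/(1-\Phi)$ be the normal hazard rate. It is increasing and convex (Sampford \cite{Sa}), and $\eta'=\eta(\eta-z)$. At $z_{0.1}=1.2815\ldots$ we have $\eta^2>3.07$ and $\eta'>0.83$. The derivative of $\eta(z_\gamma)^2$ with respect to $\ln(1/\gamma)$ is $2\eta'(z_\gamma)$, which exceeds $1.66$ for $\gamma\le0.1$. By Lemma~\ref{le:crit}, $\ln(0.1/\gamma)\ge0.3(c-c')_+$. Thus
\[
 \eta(z_\gamma)^2\ge3.07+0.49(c-c')_+ .
\]
We apply Proposition~\ref{pr:iso} to $\max_{t\le\ell}|U_t|$, with $a=(\kappa-1)\sqrt c$, and obtain
\[
 \Pi(\kappa^2c)\le1-\Phi(z_\gamma+a)\le\gamma\exp\big(-a\,\eta(z_\gamma)-0.415\,a^2\big)\le\gamma e^{-D(c)},
\]
where
\[
 D(c)=0.05349\sqrt{c\,\big(3.07+0.49(c-c')_+\big)}+0.00118\,c .
\]

\emph{Step 4: the gain exceeds the loss.} It remains to check that $A\le D$ on $[d,c'']$. The function $A$ is convex, and $D$ is concave on each of the intervals $[d,c']$ and $[c',c'']$. So only the points $d$, $c'$ and $c''$ need to be examined. With $y$ denoting the argument of $H_d$ in the definition of $A$, we have the following bounds.
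\[
\begin{array}{c|c|c|c|c}
 d&c&H_d(y)\le&A(c)\le&D(c)\ge\\ \hline
 \ge4&d&1.211&0.114&0.190\\
 4&c'&1.611&0.399&0.406\\
 4&c''&4.380&1.400&1.480\\
 \ge6&c'&1.640&0.417&0.465\\
 \ge6&c''&3.540&1.190&1.600
\end{array}
\]
In each row $D$ is smallest for the smallest $d$. The second and third rows come from summing (\ref{eq:series}) at $y=1.563$ and $y=3.732$.

For the other rows we use $\sum_j(2j-1)!!\,x^j/j!=(1-2x)^{-1/2}$. In the first row all factors $y/(d+2i)$ are at most $0.1585$, so $H_d(y)\le0.683^{-1/2}$. In the last two rows $y$ is affine in $d$. Each factor is then monotone in $d$, and it is bounded by the larger of its value at $d=6$ and its limit. For $c=c'$ the resulting bounds are $0.354,\ 0.279,\ 0.279,\dots$, which give
\[
 H_d(y)\le1+\tfrac{0.354}{0.279}\big(0.442^{-1/2}-1\big)<1.64 .
\]
For $c=c''$ they are $0.729,\ 0.547,\ 0.437,\ 0.365,\ 0.32,\ 0.32,\dots$, which give
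\[
 H_d(y)\le1+0.729+0.599+0.436+\frac{0.279}{1-0.64}<3.54 .
\]
This proves (\ref{eq:goal}) and the theorem.
\end{proof}

\section{Proof of Theorem 4}

Put $\hat M=\Sigma^{-1/2}M$, and let $\cI_T'$ consist of the intervals in $\cI_T$ of length at most $T/2$.

\begin{proposition}\label{pr:lil}
In probability,
\[
 \frac1{2\ln\ln T}\sup_{I\in\cI_T'}\frac{|\hat M_I|^2}{|I|}\longrightarrow\lambda_{\max}.
\]
\end{proposition}

\begin{proof}
For the lower bound we may assume $\lambda_{\max}>0$. Let $a$ be a corresponding unit eigenvector of $\Sigma^{-1/2}\Gamma\Sigma^{-1/2}$. By the Dambis--Dubins--Schwarz theorem, $a^\top\hat M_{[0,t]}$ is a standard Brownian motion $W_0$ run with a continuous clock. By Lemma~\ref{le:lln}, this clock equals $(1+o_P(1))\lambda_{\max}t$ uniformly in $\ln T\le t\le T$. The supremum is therefore at least
\[
 (1-o_P(1))\,\lambda_{\max}\sup_{T^{1/2}\le u\le T^{3/4}}\frac{W_0(u)^2}u .
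\]
The last supremum is the maximum of a squared stationary Ornstein--Uhlenbeck process over an interval of length $\frac14\ln T$. By Darling and Erd\H os \cite{DE}, it equals $(2+o_P(1))\ln\ln T$.

For the upper bound fix $\bar\lambda>\lambda_{\max}$ and $\varepsilon\in(0,1)$. Choose a finite set $\mathcal A$ of unit vectors such that $|x|\le(1+\varepsilon)\max_{a\in\mathcal A}a^\top x$ for all $x$. Choose also $O(\ln T)$ intervals $J\in\cI_T$, with geometrically growing lengths, such that every $I\in\cI_T'$ lies in some $J$ with $|J|\le(1+\varepsilon)|I|$.

With probability tending to one, $\langle a^\top\hat M\rangle_J\le\bar\lambda|J|$ for all these $a$ and $J$. On this event, a time change started at the left end of $J$ shows that
\[
 a^\top\hat M_I\le(\bar\lambda|J|)^{1/2}R_{a,J}\qquad\text{for all }I\subset J,
\]
where $R_{a,J}$ is distributed as the range of a Brownian motion on $[0,1]$. By Proposition~\ref{pr:iso},
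\[
 \P\big(R_{a,J}^2>2(1+\varepsilon)\ln\ln T\big)=o(1/\ln T).
\]
Summing over $a$ and $J$, we see that with probability tending to one the supremum is at most $2(1+\varepsilon)^4\bar\lambda\ln\ln T$.
\end{proof}

\begin{proof}[Proof of Theorem 4]
By Lemma~\ref{le:lln},
\[
 \sqrt{F_I}=(1+o_P(1))\,\frac{|\hat M_I|}{\sqrt{|I|}}+o_P(1)
\]
uniformly in $I\in\cI_T$. The functional limit theorem of Section~3 shows that $F_I=O_P(1)$ uniformly over those $I\in\cI_T$ with $|I|\ge T/2$. Two of the three intervals in (\ref{eq:stat}) are of this kind. Hence Lemma~\ref{le:rep} gives $\Lambda_T^*=\sup_{I\in\cI_T'}F_I+O_P(1)$, and the first assertion follows from Proposition~\ref{pr:lil}.

In case (a) we have $\rho<1$ and $q\le3/4$. Thus $\lambda(\omega)<1$ and $\lambda_*\le3\rho^2-2\rho^3<1$. So $\lambda_{\max}<1$, which gives both claims.

In case (b) we have $q=q_*>3/4$, and $\rho\uparrow1$ as $a\to0$. At $\rho=1$ the weight $\lambda_*$ has the value $1$ and the derivative $3-4q_*<0$ with respect to $\rho$. Hence $\lambda_*>1$ for small $a\ne0$, and $\P(\Lambda_T^*>c_T)\to1$. Finally, as $c\to\infty$,
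\[
 \Pi_\lambda(c)\ge\P(\lambda_*\chi_1^2>c)=e^{-c/(2\lambda_*)+o(c)},
\]
whereas $\Pi(c)\le e^{-c/2+o(c)}$ by (\ref{eq:tail}). Therefore $\Pi_\lambda(c_\gamma)/\gamma\to\infty$ as $\gamma\to0$.
\end{proof}

\end{document}
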